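# Sharp asymptotics for the relaxed Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

The relaxed Lasso selects variables with the Lasso and re-estimates their coefficients under a smaller penalty. It is known to converge at the parametric rate if the number of relevant variables is fixed, the design is diagonally dominant and the dimension grows subexponentially. Here its loss under the best choice of both penalty parameters is studied for Gaussian designs with $n$ observations, $p$ predictors and $q=o(\min\{n,p\})$ relevant variables. For independent predictors and arbitrary coefficients, the loss is asymptotically the sum of the squared coefficients below an explicit threshold, plus at most the loss of least squares on the true model. For coefficients of equal size $b$ and noise variance $\sigma^2$, this gives an all-or-nothing transition at $n=2(q+\sigma^2/b^2)\log(p/q)$. For correlated predictors, a bounded spectrum replaces diagonal dominance. If the coefficients are fixed and the population Lasso path has no ties, the critical exponential growth rate of $p$ is found, together with the limit of the loss beyond it.

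*Keywords:* High dimensionality; Lasso; Refitting; Oracle rate; Phase transition

## 1. Introduction

The Lasso (Tibshirani, 1996) needs a large penalty to keep many noise variables out of the model, and this penalty biases the remaining coefficients. The relaxed Lasso of Meinshausen (2007) therefore uses a second, smaller penalty on the selected variables. It contains the Lars–OLS hybrid of Efron et al. (2004) as a special case. The main result of Meinshausen (2007, Theorem 6) is that the loss under the best penalty parameters satisfies

$$L_{\rm opt}=O_p(n^{-1}).\tag{1}$$

It assumes $q$ fixed non-zero coefficients, $\log p\sim cn^\xi$ with $\xi<1$, and diagonal dominance of the covariance matrix and its inverse.

The proof of (1) rests on exact recovery of the true model. This essentially requires the irrepresentable condition (Meinshausen and Bühlmann, 2006; Zhao and Yu, 2006) and, for independent predictors, about $2q\log(p-q)$ observations (Wainwright, 2009). Belloni and Chernozhukov (2013) bounded the loss of refitting under imperfect selection. Javanmard and Montanari (2013) weakened the irrepresentable condition by letting the Lasso select a superset of the true model. These results give sufficient conditions for refitting to work, but do not locate the point at which it fails.

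Sharper results are available for other estimators. Bellec (2018) identified the critical penalty $\sigma\sqrt{2\log(p/q)/n}$ of the ordinary Lasso. Lecué and Shang (2026) determined its loss up to constant factors for individual coefficient vectors. When $q\log(p/q)=o(n)$, Ndaoud (2020) showed that iterative hard thresholding attains the oracle risk $\sigma^2q/n$ once all non-zero coefficients exceed the same critical level by a fixed factor.

This paper gives upper and lower bounds for the relaxed Lasso with matching thresholds. They apply to individual coefficient vectors and include the range in which $n$ is proportional to $q\log(p/q)$. The lower bounds hold simultaneously for all penalty parameters, and hence for every tuning rule. The upper bounds contain (1) as a special case.

Three ingredients of the upper bounds are borrowed: comparison with a population Lasso (van de Geer, 2018), splitting of the noise at level $\sqrt{2\log(p/q)}$ (as in Bellec, 2018), and a union bound over wrongly selected variables (Belloni and Chernozhukov, 2013). The main new step is Lemma 16, which bounds the point at which a variable first enters the Lasso path.

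## 2. Relaxed Lasso and population Lasso

Let $Y=X\beta+\varepsilon$. The $n\times p$ matrix $X$ has independent $\mathcal N(0,\Sigma)$ rows, and $\varepsilon\sim\mathcal N(0,\sigma^2I)$ is independent of $X$, with $\sigma>0$. Write $S$ for the support of $\beta$, and

$$q=|S|,\qquad \beta_{\min}=\min_{k\in S}|\beta_k|,\qquad \ell=\log(p/q).$$

The Euclidean and operator norms are denoted by $\|\cdot\|$, and $\|u\|_\Sigma^2=u^T\Sigma u$.

For $\lambda>0$, the Lasso estimator is

$$\hat\beta^\lambda=\arg\min_\gamma\ (2n)^{-1}\|Y-X\gamma\|^2+\lambda\|\gamma\|_1,\tag{2}$$

with support $\mathcal M_\lambda$. This $\lambda$ is half the parameter in Meinshausen (2007). Almost surely, the solution is unique and continuous in $\lambda$, and the selected columns are linearly independent (Tibshirani, 2013).

For $\phi\in[0,1]$, the relaxed Lasso $\hat\beta^{\lambda,\phi}$ minimises the criterion in (2), with $\phi\lambda$ in place of $\lambda$, over vectors supported on $\mathcal M_\lambda$. Its excess prediction loss and the optimal loss are

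$$L(\lambda,\phi)=\|\hat\beta^{\lambda,\phi}-\beta\|_\Sigma^2,\qquad L_{\rm opt}=\inf_{\lambda>0,\ \phi\in[0,1]}L(\lambda,\phi).$$

The benchmark is the loss $L^\star$ of least squares on the true model $S$.

**Definition 1.** The population Lasso is $b^\lambda=\arg\min_\gamma \frac12\|\beta-\gamma\|_\Sigma^2+\lambda\|\gamma\|_1$. Its subgradient, residual variance and standardised penalty are

$$z^\lambda=\frac{\Sigma(\beta-b^\lambda)}{\lambda},\qquad v_\lambda^2=\sigma^2+\|\beta-b^\lambda\|_\Sigma^2,\qquad \tau(\lambda)=\frac{n\lambda^2}{2\ell v_\lambda^2}.\tag{3}$$

The function $\tau$ increases continuously from $0$ to $\infty$ (Lemma 10). The empirical covariance of a noise variable with the population residual fluctuates on the scale $v_\lambda/\sqrt n$. Roughly, $\tau(\lambda)>1$ thus means that fewer than $q$ of these fluctuations reach $\lambda$. Shrinkage bias counts as additional noise here, as in the fixed-point equations for proportional $n,p,q$ (Bayati and Montanari, 2012).

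### 2.1. Independent predictors

For $\Sigma=I$, the population Lasso is soft-thresholding and $v_\lambda^2=\sigma^2+\sum_k\min\{\beta_k^2,\lambda^2\}$. Define

$$B(t)=\sum_{j\in S:\ \tau(|\beta_j|)\le t}\beta_j^2,\qquad\text{where}\quad \tau(|\beta_j|)=\frac{n\beta_j^2}{2\ell\,\big(\sigma^2+\sum_k\min\{\beta_k^2,\beta_j^2\}\big)}.\tag{4}$$

## 3. Asymptotic results

### 3.1. Setting and assumptions

All of $p,q,\beta,\sigma,\Sigma$ may depend on $n$, and limits are taken as $n\to\infty$. "With high probability" means with probability tending to one.

**Assumption 2.** $q\ge1$, $q/n\to0$ and $q/p\to0$.

**Assumption 3.** $\Sigma$ has unit diagonal and eigenvalues in $[1/\kappa,\kappa]$, for a fixed $\kappa\ge1$.

There is no upper bound on $p$. By Gershgorin's theorem, Assumption 3 covers the standardised diagonally dominant matrices of Meinshausen (2007). All proofs are in Section 6.

### 3.2. The loss for independent predictors

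The main result bounds the optimal loss from both sides, with no condition on the size of the coefficients.

**Theorem 4.** *Under Assumption 2 and $\Sigma=I$, for every fixed $\delta\in(0,1)$,*

$$(1-o_p(1))\,B(1-\delta)\ \le\ L_{\rm opt}\ \le\ (1+o_p(1))\,\{B(1+\delta)+L^\star\}.\tag{5}$$

Hence $L_{\rm opt}=O_p(\sigma^2q/n)$ holds if $B(t)=O(\sigma^2q/n)$ for some $t>1$, and only if this is so for every $t<1$.

Let $n_\star=2(q+\sigma^2/\beta_{\min}^2)\log(p/q)$. Since $\tau(\beta_{\min})=n/n_\star$ and $L_{\rm opt}\le\|\beta\|^2$, the following is immediate.

**Corollary 5.** *Under the assumptions of Theorem 4:*

*(a) If $n\ge(1+\delta)n_\star$, then $L_{\rm opt}\le(1+o_p(1))L^\star$.*

*(b) If $n\le(1-\delta)n_\star$ and all non-zero coefficients have the same modulus, then $L_{\rm opt}/\|\beta\|^2\to1$ in probability.*

For equal coefficients, the relaxed Lasso thus matches the oracle above $n_\star$ and is no better than the zero estimator below it. Reeves et al. (2019) found such an all-or-nothing transition, at a different sample size, for the Bayes estimator. As $\sigma\to0$, $n_\star$ becomes the threshold for noiseless $\ell_1$-recovery of very sparse vectors (Donoho and Tanner, 2009). For $q\ell=o(n)$, the condition in (a) reduces to that of Ndaoud (2020).

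### 3.3. Fast and slow rates for correlated predictors

For general $\Sigma$, what matters is whether the population Lasso retains the relevant variables at some penalty with $\tau(\lambda)>1$. It may select noise variables as well.

**Theorem 6.** *Under Assumptions 2 and 3, let $\lambda=\lambda_n$ be deterministic with $\liminf\tau(\lambda)>1$. Then $|\mathcal M_\lambda|=O_p(q)$ and, for every fixed $\delta\in(0,1)$,*

$$L(\lambda,0)=O_p\Big(\frac{v_\lambda^2q}{n}+\sum_{k:\ |b_k^\lambda|<\delta|\beta_k|}\beta_k^2\Big).\tag{6}$$

This contains (1). If $\beta,\sigma$ are fixed and $\log p=o(n)$, a small constant $\lambda$ has $\tau(\lambda)\to\infty$, and the sum is empty by Lemma 10(b). The restriction $|\mathcal M_\lambda|\le d\log n$ of Meinshausen (2007) then holds with high probability.

The critical value $\tau=1$ cannot be lowered.

**Theorem 7.** *Under Assumptions 2 and 3, let $n=O(q\ell)$ and fix $\delta\in(0,1)$. Suppose that, for every $\lambda$ with $\tau(\lambda)>1$, at least $\delta q$ indices $k\in S$ have $|z_k^\lambda|\le1-\delta$. Then, with high probability, $|S\setminus\mathcal M_\lambda|\ge\delta q/2$ for all $\lambda>0$, and so $L_{\rm opt}\ge\delta q\beta_{\min}^2/(2\kappa)$.*

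More can be said for fixed $\beta$ and $\sigma$, the setting of (1). Let $\Sigma$ be the leading $p\times p$ block of a fixed infinite matrix whose leading blocks satisfy Assumption 3. Define $b^\lambda,z^\lambda,v_\lambda$ with the infinite matrix, on the space of square-summable sequences, and put

$$\mathcal A_\lambda=\{k:b_k^\lambda\ne0\},\qquad \mathcal E_\lambda=\{k:|z_k^\lambda|=1\}\supseteq\mathcal A_\lambda,\qquad D(A)=\min_{{\rm supp}\,\gamma\subseteq A}\|\beta-\gamma\|_\Sigma^2 .$$

**Theorem 8.** *In this setting, let $p\to\infty$ and $n^{-1}\log p\to c\in[0,\infty)$. Let $\theta$ solve $\theta^2=2cv_\theta^2$, with $\theta=0$ if $c=0$, and put*

$$c_\star=\sup\{\lambda^2/(2v_\lambda^2):\ S\subseteq\mathcal A_\lambda\}>0.$$

*(a) If $c<c_\star$, then $L_{\rm opt}=O_p(n^{-1})$.*

*(b) If $c>0$, then*

$$\min_{\lambda\ge\theta}D(\mathcal E_\lambda)-o_p(1)\ \le\ L_{\rm opt}\ \le\ \min_{\lambda>\theta}D(\mathcal A_\lambda)+o_p(1).\tag{7}$$

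*(c) Suppose that $|\mathcal E_\lambda\setminus\mathcal A_\lambda|\le1$ for all $\lambda$. Then the two minima in (7) agree unless $\mathcal A_\lambda$ changes at $\theta$, and both are positive if $c>c_\star$.*

The hypothesis in (c) excludes ties, like the "one at a time" condition of Efron et al. (2004).

### 3.4. Choice of the penalty parameters

The upper bounds can be attained without knowing $q$, $\sigma$ or $\Sigma$. Fix $\delta\in(0,1)$ and put $\eta=\delta/10$. Let $\hat\lambda$ be the smallest integer power of $1+\eta$ that satisfies

$$n\lambda^2\ge2(1+\eta)\,n^{-1}\|Y-X\hat\beta^\lambda\|^2\log p,\tag{8}$$

with an arbitrary value if there is no smallest one. This is a grid version of the square-root or scaled Lasso (Belloni et al., 2011; Sun and Zhang, 2012).

**Theorem 9.** *Under Assumptions 2 and 3, let $\log q=o(\log p)$ and $\|\beta\|_\Sigma=O(\sigma)$. Then $1+\eta/2\le\tau(\hat\lambda)\le1+\delta/2$ with high probability, and (6) holds with $\hat\lambda$ in place of $\lambda$. For $\Sigma=I$, the loss $L(\hat\lambda,0)$ satisfies the upper bound in (5).*

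Under the assumptions of (1), this gives $\hat\lambda\to0$ in probability and $L(\hat\lambda,0)=O_p(n^{-1})$. For comparison, Theorem 7 of Meinshausen (2007) gives $O_p(n^{-1}\log^2n)$ for cross-validation.

## 4. Examples

### 4.1. Oracle loss without exact selection

Let $\Sigma=I$, $q\sim p^{3/4}$ and $q\beta_{\min}^2/\sigma^2\to\infty$. Signed support recovery needs about $2q\log p$ observations (Wainwright, 2009). By Corollary 5, asymptotically a quarter of this number suffices for the relaxed Lasso to match $L^\star$.

### 4.2. Coefficients of unequal size

Let $\Sigma=I$, $q\to\infty$, $q/p\to0$ and $\beta_k=k/q^{3/2}$ for $k\le q$. Let $\sigma$ be fixed and $n\sim2aq\ell$ with $a>\sigma^2+1/3$. Theorem 4 gives $L_{\rm opt}\to t^3/3$ in probability, where $t\in(0,1)$ solves $at^2=\sigma^2+t^2-2t^3/3$.

### 4.3. Failure of the irrepresentable condition

Let $\sigma=1$, $\beta=(1,1,0,\dots)$ and $\Sigma_{13}=\Sigma_{23}=0.6$, with all other pairs uncorrelated. The noise variable 3 enters the population path at $\lambda=1.2$, where $v_\lambda^2=3$, and never leaves. Variables 1 and 2 follow at $\lambda=0.7$, where $v_\lambda^2=2.05$. Parts (a) and (b) of Theorem 8 give the following.

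| $c=\lim n^{-1}\log p$ | $L_{\rm opt}$ |
|---|---|
| $c<49/410$ | $O_p(n^{-1})$ |
| $49/410<c<0.24$ | $0.56+o_p(1)$ |
| $c>0.24$ | $2+o_p(1)$ |

## 5. Conclusions

The loss of the relaxed Lasso is governed by the part of the population path on which $\tau(\lambda)>1$.

- *Fast rates:* Variables retained on this part are estimated at the parametric rate. Neither exact selection nor the irrepresentable condition is needed.
- *Limits of tuning:* For independent predictors, the remaining signal is lost under every choice of $\lambda$ and $\phi$.

The results have three limitations. The proofs use Gaussian data. The lower bound in (5) omits the parametric term $L^\star$. For correlated predictors and growing $q$, the converse requires $n=O(q\ell)$ and does not give the leading constant of the loss.

## 6. Proofs

Let $x_k$ be the columns of $X$, let $X_F$ be the submatrix with columns in $F$, and let $P_F$ be the projection onto its range. Constants $C$ do not depend on $n$ and may change from line to line.

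### 6.1. Auxiliary lemmas

#### 6.1.1. Gaussian tools

The following facts are standard (Boucheron et al., 2013, Chapters 3 and 5; Vershynin, 2018, Chapters 7–9). Here $g$ is a standard Gaussian vector and $G$ is a standard Gaussian matrix with $n$ rows.

- **(G1)** If $f$ is 1-Lipschitz, then ${\rm Var}f(g)\le1$, and each one-sided deviation of size $t$ from the mean has probability at most $e^{-t^2/2}$.
- **(G2)** For a fixed matrix $A$, $E\|GA\|\le\sqrt n\|A\|+\|A\|_{\rm Frob}$.
- **(G3)** For a bounded set $K$, $E\sup_{x\in K}\big|\|Gx\|-\sqrt n\|x\|\big|\le C\,E\sup_{x\in K}|g^Tx|$.
- **(G4)** If one centred Gaussian process has smaller increment variances than another, it has a smaller expected supremum (Sudakov–Fernique).

For a standard normal $N$ with density $\varphi$, as $t\to\infty$,

$$E(|N|-t)_+^2=2e^{-t^2/2}\int_0^\infty x^2e^{-tx}\varphi(x)\,dx=o(e^{-t^2/2}).$$

Since $pe^{-\ell}=q$, centred normal variables $g_1,\dots,g_p$ with variances at most one satisfy

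$$E\sum_k(|g_k|-\sqrt{2\ell})_+^2=o(q).\tag{9}$$

#### 6.1.2. The dual path

Put $\psi^\lambda=(Y-X\hat\beta^\lambda)/(n\lambda)$ and $\hat z^\lambda=X^T\psi^\lambda$. The optimality conditions say that $\hat z^\lambda$ is a subgradient of $\|\cdot\|_1$ at $\hat\beta^\lambda$. They imply that $\psi^\lambda$ is the projection of $Y/(n\lambda)$ onto $\{\psi:\|X^T\psi\|_\infty\le1\}$; see Osborne et al. (2000). The same holds for the population problem, with design $\Sigma^{1/2}$, dual point $\Sigma^{1/2}(\beta-b^\lambda)/\lambda$ and subgradient $z^\lambda$.

**Lemma 10.** *(a) For any design and response, and $\lambda<\mu$, it holds that $\|\hat\beta^\lambda\|_1\ge\|\hat\beta^\mu\|_1$ and*

$$\|\psi^\lambda-\psi^\mu\|^2\le\|\psi^\lambda\|^2-\|\psi^\mu\|^2.\tag{10}$$

*(b) The function $v_\lambda$ is non-decreasing, and $\tau$ is continuous and strictly increasing from $0$ to $\infty$. Under Assumption 3, $\|\beta-b^\lambda\|_\Sigma^2\le\kappa q\lambda^2$ and $\|z^\lambda\|^2\le\kappa^2q$.*

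**Proof.** Comparing the two criteria at their minimisers shows that the $\ell_1$-norm is non-increasing in the penalty and that the quadratic term is non-decreasing.

Let $d=\psi^\lambda-\psi^\mu$. The projection property gives $\langle Y/n-\lambda\psi^\lambda,d\rangle\ge0\ge\langle Y/n-\mu\psi^\mu,d\rangle$. Hence $\lambda\|d\|^2\le(\mu-\lambda)\langle\psi^\mu,d\rangle$. So $\langle\psi^\mu,d\rangle\ge0$, which is (10).

For the population problem, it follows that $\|\beta-b^\lambda\|_\Sigma/\lambda$ is continuous and non-increasing. With $\sigma^2\le v_\lambda^2\le\sigma^2+\|\beta\|_\Sigma^2$, this gives the claim about $\tau$. Finally, for $a=\beta-b^\lambda$,

$$\|a\|_\Sigma^2=\lambda a^Tz^\lambda\le\lambda(\|\beta\|_1-\|b^\lambda\|_1)\le\lambda\|a_S\|_1\le\lambda\sqrt{\kappa q}\,\|a\|_\Sigma,$$

and $\lambda^2\|z^\lambda\|^2\le\kappa\|a\|_\Sigma^2$. □

**Lemma 11.** *Let $g$ be standard Gaussian and independent of a Lasso dual path $(\psi^\lambda)$. For $\rho>0$, the variable $\zeta=\sup\{|g^T\psi^\lambda|:\|\psi^\lambda\|\le\rho\}$ satisfies $E\zeta^2\le4\rho^2$.*

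**Proof.** Condition on the path. By (10), the increments of $g^T\psi^\lambda$ have at most the variance of those of a Brownian motion at the times $\|\psi^\lambda\|^2\in[0,\rho^2]$. By (G4), the one-sided supremum has mean at most $\rho\sqrt{2/\pi}$. It is non-negative, since $\psi^\lambda\to0$ as $\lambda\to\infty$. Thus $E\zeta\le2\rho\sqrt{2/\pi}$, and ${\rm Var}\,\zeta\le\rho^2$ by (G1). □

#### 6.1.3. Eigenvalues and projections

Assumptions 2 and 3 are in force from now on.

**Lemma 12.** *Let $T$ be deterministic with $|T|=O(q)$.*

*(a) With high probability, $\|X_F\|\le C(\sqrt n+\sqrt{|F|\ell})$ for all $F$.*

*(b) If $F$ is random with $|F|=O_p(q/\ell)$, then $\|P_{T\cup F}\varepsilon\|^2=\|P_T\varepsilon\|^2+O_p(\sigma^2q)$. The same holds with $o_p$ in both places.*

*(c) If $A=O_p(1)$, then $\|Xu\|^2=(1+o_p(1))\,n\|u\|_\Sigma^2$ uniformly over all $u$ with $\|u_{T^c}\|_1\le A\sqrt{q/\ell}\,\|u\|$. In particular, this holds for vectors supported on $T\cup F$, with $F$ as in (b).*

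**Proof.** Put $t_m^2=4m\log(ep/m)$. By dominated convergence,

$$\sum_{m=1}^p\binom pm e^{-t_m^2/2}\le\sum_{m=1}^p\Big(\frac m{ep}\Big)^m\to0.$$

Given $X$, the matrix $P_{T\cup F}-P_T$ is a projection of rank at most $m=|F|$. By (G1) and (G2), with high probability all non-empty $F$ therefore satisfy

$$\|X_F\|\le\sqrt\kappa(\sqrt n+\sqrt m+t_m),\qquad\|(P_{T\cup F}-P_T)\varepsilon\|\le\sigma(\sqrt m+t_m).$$

Part (a) follows from $m\log(ep/m)=m\ell+m\log(eq/m)\le m\ell+q$. Part (b) follows because $m\log(ep/m)$ increases on $[0,p]$ and equals $(A+o(1))q$ at $m=Aq/\ell$, for each fixed $A>0$.

In (c), it suffices to treat constant $A$. For $g\sim\mathcal N(0,\Sigma)$ and a unit vector $u$ in the stated cone,

$$|g^Tu|\le\|g_T\|+A\sqrt{2q}+\Big\{\sum_k(|g_k|-\sqrt{2\ell})_+^2\Big\}^{1/2}.$$

By (9), the right side has mean $O(\sqrt q)$. Now (G3) gives $\big|\|Xu\|-\sqrt n\|u\|_\Sigma\big|=O_p(\sqrt q)=o_p(\sqrt n)$ uniformly, while $\|u\|_\Sigma\ge\kappa^{-1/2}$. □

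#### 6.1.4. Distance to the population Lasso

**Lemma 13.** *Let $\lambda$ be deterministic with $\liminf\tau(\lambda)>1$. Put $u=\hat\beta^\lambda-b^\lambda$ and $s^2=v_\lambda^2q/n$. There is a deterministic $T\supseteq S$ with $|T|=O(q)$, equal to $S$ if $\Sigma=I$, such that the following holds for $F=\mathcal M_\lambda\setminus T$.*

*(a) $\|u\|+\|Xu\|/\sqrt n=O_p(s)$ and $|F|=O_p(q/\ell)$.*

*(b) $2\ell\,\tau(\lambda)\|\psi^\lambda\|^2\to1$ in probability.*

*(c) $L(\lambda,0)\le(1+o_p(1))\,n^{-1}\{\|P_{T\cup F}\varepsilon\|^2+\|(I-P_{\mathcal M_\lambda})X\beta\|^2\}$.*

**Proof.** Drop the index $\lambda$, and note that $s^2/\lambda^2=q/(2\ell\tau)=O(q/\ell)$. Fix $\eta\in(0,1/3)$ with $(1-3\eta)^2\liminf\tau>1$. Let $T=S\cup\{k:|z_k|>\eta\}$. This set contains the support of $b$, and $|T|=O(q)$ by Lemma 10.

The residual $e=Y-Xb$ has independent $\mathcal N(0,v^2)$ entries, each having covariance $\lambda z$ with its row of $X$. Regressing the rows on these entries gives

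$$\xi:=X^Te/n-\lambda z=\lambda z\Big(\frac{\|e\|^2}{nv^2}-1\Big)+\frac{\|e\|}{n}g,\tag{11}$$

where $g\sim\mathcal N(0,\Sigma-\lambda^2zz^T/v^2)$ is independent of $e$. Since $\|\lambda z\|\le\sqrt\kappa\,v$, the first term has norm $O_p(v/\sqrt n)$.

Let $\xi''$ vanish on $T$. Outside $T$, let $\xi_k''$ be $\|e\|/n$ times $g_k$ clipped to $[-\sqrt{2\ell},\sqrt{2\ell}]$. Put $\xi'=\xi-\xi''$. By (9) and the choice of $\eta$,

$$\|\xi'\|=O_p(s),\qquad\|\xi''\|_\infty\le(1-3\eta)\lambda\quad\text{with high probability}.$$

The optimality condition $X^T(e-Xu)/n=\lambda\hat z$ reads

$$X^TXu/n=\lambda(z-\hat z)+\xi.\tag{12}$$

By monotonicity of subgradients, $(z_k-\hat z_k)u_k\le0$ for all $k$. For $k\notin T$, this product is at most $-(1-\eta)|u_k|$. Multiplying (12) by $u$ therefore gives

$$\|Xu\|^2/n+2\eta\lambda\|u_{T^c}\|_1\le\|\xi'\|\,\|u\|.$$

So $u$ lies in a cone as in Lemma 12(c), and the first claim of (a) follows.

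For $k\in F$, we have $|\lambda(z_k-\hat z_k)+\xi_k''|\ge2\eta\lambda$. By (12) and Lemma 12(a),

$$2\eta\lambda\sqrt{|F|}\le\|\xi'\|+\|X_F\|\,\|Xu\|/n\le O_p(s)\big(1+\sqrt{|F|\ell/n}\big).$$

As $s\sqrt{\ell/n}=O(\lambda\sqrt{q/n})=o(\lambda)$, the last term can be absorbed on the left. Thus $|F|=O_p(s^2/\lambda^2)$, which finishes (a).

Part (b) follows from $n\lambda\|\psi\|=\|e-Xu\|=(1+o_p(1))v\sqrt n$. For (c), the vector $h=\hat\beta^{\lambda,0}-\beta$ is supported on $T\cup F$, and $Xh=P_{\mathcal M}\varepsilon-(I-P_{\mathcal M})X\beta$ is an orthogonal decomposition. Apply Lemma 12(c). □

#### 6.1.5. Length of the dual vector

In the next three lemmas, $\eta\in(0,1)$ is fixed and $\rho=\{2(1-\eta)\ell\}^{-1/2}$. The first is a version of the inradius bound for Gaussian polytopes, which goes back to Gluskin (1989).

**Lemma 14.** *If $n\le q\ell^3$, then with high probability $\|\psi^\lambda\|\le\rho$ for all $\lambda>0$.*

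**Proof.** Let $t=1/\rho$, and let $f(y)$ be the distance from $y$ to $[-t,t]^p$. For a fixed unit vector $x$, we have $X^Tx\sim\mathcal N(0,\Sigma)$. For large $n$,

$$Ef(X^Tx)^2\ge p\,P(|N|>t+1)\ge qe^{\eta\ell/2}.$$

By (G1), the variance of $f(X^Tx)$ is at most $\kappa$. Its mean $\bar f$ is therefore at least $\frac12\sqrt q\,e^{\eta\ell/4}$, and $P(f(X^Tx)\le\bar f/2)\le\exp(-\bar f^2/(8\kappa))$.

The unit sphere has an $e^{-\ell/2}$-net with at most $(3e^{\ell/2})^n=\exp(O(q\ell^4))$ points. With high probability, $f(X^Tx)>\bar f/2$ on the whole net. Also $\|X\|\le2\sqrt p$ with high probability, because $n=o(p)$. Passing from a unit vector to its nearest net point then changes $f(X^Tx)$ by at most $2\sqrt q<\bar f/2$.

Hence $\|X^Tx\|_\infty>t$ for all unit vectors $x$. The claim follows from $\|X^T\psi^\lambda\|_\infty\le1$. □

For larger $n$, a long dual vector is possible, but it forces a large loss for every $\phi$.

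**Lemma 15.** *Let $\Sigma=I$, $n>q\ell^3$ and $\tau(\mu)=2$. With high probability, every pair $(\lambda,\phi)$ with $L(\lambda,\phi)\le q\mu^2$ satisfies $\|\psi^\lambda\|\le\rho$.*

**Proof.** From $n\mu^2=4\ell v_\mu^2$ and $\sigma^2\le v_\mu^2\le\sigma^2+q\mu^2$, we get $\mu^2\sim4\sigma^2\ell/n$. By Lemma 13 and Chebyshev's inequality, with high probability

$$\|\psi^\mu\|\le\rho,\quad\|\hat\beta^\mu-\beta\|\le2\sqrt q\,\mu,\quad\|X_S^T\varepsilon\|\le\sigma\ell\sqrt{nq},\quad\|\varepsilon\|\ge\sigma\sqrt n/2.$$

The variables $x_k^T\varepsilon/\|\varepsilon\|$ are independent standard normal. The number that exceed $t=\sqrt{(2-\eta)\ell}$ is binomial with mean $qe^{\eta\ell/2-o(\ell)}$. So with high probability there is a set $H$ of $\lceil q\ell^2\rceil$ indices with $x_k^T\varepsilon\ge t\|\varepsilon\|$. We work on these events and on that of Lemma 12(a).

For $\lambda\ge\mu$, the claim follows from (10). Let $\lambda<\mu$ and $L(\lambda,\phi)\le q\mu^2$. Put

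$$h=\hat\beta^{\lambda,\phi}-\beta,\qquad w=\hat\beta^\lambda-\beta,\qquad r=\varepsilon-Xh,\qquad R=\varepsilon-Xw.$$

As $h$ has at most $n+q$ non-zero entries, $\|Xh\|\le C\sqrt{n\ell}\,\|h\|\le C\sigma\ell\sqrt q$. Consequently $\|X_S^Tr\|\le C\sigma\ell\sqrt{nq}$.

The optimality conditions of the two stages give

$$\langle R,Xw\rangle\ge n\lambda(\|\hat\beta^\lambda\|_1-\|\beta\|_1),\qquad\langle r,X\hat\beta^\lambda\rangle\le n\phi\lambda\|\hat\beta^\lambda\|_1.$$

If $k\in S$ and $\hat\beta_k^{\lambda,\phi}\beta_k>0$, then $\beta_kx_k^Tr=n\phi\lambda|\beta_k|$. For all other $k\in S$, we have $|\beta_k|\le|h_k|$. Hence

$$\langle r,X\beta\rangle\ge n\phi\lambda\|\beta\|_1-\|h\|\big(n\lambda\sqrt q+\|X_S^Tr\|\big)\ge n\phi\lambda\|\beta\|_1-C\sigma^2q\ell^2.$$

Moreover, $\|\beta\|_1-\|\hat\beta^\lambda\|_1\le\|\beta\|_1-\|\hat\beta^\mu\|_1\le2q\mu$. Together,

$$\langle Xw-Xh,Xw\rangle=\langle r-R,Xw\rangle\le n(1-\phi)\lambda(\|\beta\|_1-\|\hat\beta^\lambda\|_1)+C\sigma^2q\ell^2\le C\sigma^2q\ell^2.$$

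Thus $\|Xw\|\le C\sigma\ell\sqrt q=o(\sigma\sqrt n)$, and $\|R\|\le(1+o(1))\|\varepsilon\|$. Since $\|X_H\|\le C\sqrt n$,

$$n\lambda\ge\frac{\|X_H^TR\|}{\sqrt{|H|}}\ge t\|\varepsilon\|-\frac{\|X_H\|\,\|Xw\|}{\sqrt{|H|}}\ge(t-C)\|\varepsilon\|.$$

Therefore $\|\psi^\lambda\|=\|R\|/(n\lambda)\le(1+o(1))/t\le\rho$ for large $n$. No constant depends on $\lambda$ or $\phi$. □

#### 6.1.6. When do weak variables enter?

Let $\Omega_j$ be the event that $j\in\mathcal M_\lambda$ for some $\lambda$ with $\|\psi^\lambda\|\le\rho$.

**Lemma 16.** *Let $\Sigma=I$ and $\eta<\delta<1$. Then $P(\Omega_j)\to0$ uniformly over all $j\in S$ with $\tau(|\beta_j|)\le1-\delta$.*

**Proof.** Take any deterministic sequence of such indices $j$. Treat the noise as a further variable that is never selected: put $x_0=\varepsilon/\sigma$, $\beta_0=\sigma$ and $S_0=S\cup\{0\}$.

For $k\in S_0\setminus\{j\}$, the vector

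$$g_k=\frac{\beta_kx_j-\beta_jx_k}{(\beta_j^2+\beta_k^2)^{1/2}}$$

is standard Gaussian and independent of $(\beta_jx_j+\beta_kx_k,\ (x_i)_{i\ne j,k})$. It is therefore independent of the dual path $\psi^{\lambda,k}$ of the Lasso of $Y$ on the predictors other than $j$ and $k$. Put

$$\zeta_k=\sup\{|g_k^T\psi^{\lambda,k}|:\|\psi^{\lambda,k}\|\le\rho\},\qquad\zeta_j=0.$$

Lemma 11 gives $\zeta_0=O_p(\rho)=o_p(1)$ and $\|\zeta\|=O_p(\rho\sqrt q)$.

On $\Omega_j$, let $\lambda_j=\sup\{\lambda:j\in\mathcal M_\lambda\}$ and $\psi=\psi^{\lambda_j}$. By continuity, $j\notin\mathcal M_{\lambda_j}$ and $|x_j^T\psi|=1$. By (10), $\|\psi\|\le\rho$.

Write $r_k=|\beta_k/\beta_j|$, and let $k\in S_0\setminus\{j\}$. If $k\in\mathcal M_{\lambda_j}$, then $|x_k^T\psi|=1$. Otherwise $\hat\beta^{\lambda_j}$ also solves the problem without $j$ and $k$, so that $\psi=\psi^{\lambda_j,k}$. Then $|g_k^T\psi|\le\zeta_k$, which implies

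$$|x_k^T\psi|\ge r_k-(1+r_k)\zeta_k.\tag{13}$$

In either case,

$$|x_k^T\psi|\ge\min\{r_k,1\}-2\zeta_k\qquad(k\in S).$$

Indeed, this is trivial if $\zeta_k>1$, and otherwise the right side of (13) is non-decreasing in $r_k$. For $k=0$, (13) always applies and gives $|x_0^T\psi|\ge(1-\zeta_0)r_0-\zeta_0$.

The vector with entries $r_0$ and $\min\{r_k,1\}$, $k\in S$, has norm $v_{|\beta_j|}/|\beta_j|$. On $\Omega_j\cap\{\zeta_0\le1\}$, it follows that

$$(1-\zeta_0)\frac{v_{|\beta_j|}}{|\beta_j|}\le\|X_{S_0}^T\psi\|+2\|\zeta\|\le\rho\|X_{S_0}\|+2\|\zeta\|.$$

By (G1), (G2) and $q=o(n)$, the right side is at most $(1+o_p(1))\sqrt{n/(2(1-\eta)\ell)}$. By (3), the left side is at least $(1-o_p(1))\sqrt{n/(2(1-\delta)\ell)}$. As $\eta<\delta$, the inequality has vanishing probability. □

#### 6.1.7. Approximation of the whole path

**Lemma 17.** *Let $n=O(q\ell)$ and $\eta>0$. There is a fixed integer $J\ge2$ with the following property. Define $\lambda_i$ by $\tau(\lambda_i)=J/i$ for $1\le i<J$. For any deterministic diagonal matrices $W_i$ with $\|W_i\|\le1$ and $\|W_i\|_{\rm Frob}^2\le q$, with high probability*

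$$\sup_{\lambda>0}\ \min_i\|W_i(\hat z^\lambda-z^{\lambda_i})\|^2\le\eta q.$$

**Proof.** Choose $J$ with $2\kappa n/(J\ell)\le\eta q/2$ for all large $n$. Lemma 14 gives $\sup_\lambda2\ell\|\psi^\lambda\|^2\le1+o_p(1)$, and Lemma 13(b) gives $2\ell\|\psi^{\lambda_i}\|^2\to i/J$. With high probability, each value $2\ell\|\psi^\lambda\|^2$ is thus within $2/J$ of some $2\ell\|\psi^{\lambda_i}\|^2$. For this $i$, (10) yields $\|\psi^\lambda-\psi^{\lambda_i}\|^2\le1/(J\ell)$.

By (G1) and (G2), $\|XW_i\|^2\le2\kappa n$ with high probability. Hence $\|W_i(\hat z^\lambda-\hat z^{\lambda_i})\|^2\le\eta q/2$. Finally, (11), (12) and Lemma 13(a), applied at $\lambda_i$, give

$$\|W_i(\hat z^{\lambda_i}-z^{\lambda_i})\|\le\frac{\|W_i\xi\|+\|XW_i\|\,\|Xu\|/n}{\lambda_i}=O_p(s/\lambda_i)=o_p(\sqrt q).\qquad\square$$

### 6.2. Proof of Theorem 6

Use the notation of Lemma 13. Then $|\mathcal M_\lambda|\le|T|+|F|=O_p(q)$. Since $\|(I-P_{\mathcal M_\lambda})X\beta\|\le\|X\beta_{S\setminus\mathcal M_\lambda}\|$, Lemmas 12(c) and 13(c) give

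$$L(\lambda,0)\le(1+o_p(1))\big\{\|P_{T\cup F}\varepsilon\|^2/n+\|\beta_{S\setminus\mathcal M_\lambda}\|_\Sigma^2\big\}.\tag{14}$$

The first term is $O_p(\sigma^2q/n)$ by Lemma 12(b). If $k\notin\mathcal M_\lambda$ and $|b_k^\lambda|\ge\delta|\beta_k|$, then $|\beta_k|\le|u_k|/\delta$. These indices contribute $O_p(s^2)$ to $\|\beta_{S\setminus\mathcal M_\lambda}\|^2$. All other indices appear in the sum in (6). □

### 6.3. Proof of Theorem 4

*Lower bound.* Take $\eta=\delta/2$ in Lemmas 14–16. Let $V$ be the sum of $\beta_j^2\mathbf 1_{\Omega_j}$ over all $j\in S$ with $\tau(|\beta_j|)\le1-\delta$. By Lemma 16 and Markov's inequality, $V=o_p(1)B(1-\delta)$. Whenever $\|\psi^\lambda\|\le\rho$,

$$L(\lambda,\phi)\ge\sum_{j\notin\mathcal M_\lambda}\beta_j^2\ge B(1-\delta)-V\qquad\text{for all }\phi.$$

Along the subsequence with $n\le q\ell^3$, this covers all $\lambda$ with high probability, by Lemma 14. Along the remaining subsequence, Lemma 15 shows that all other pairs have $L(\lambda,\phi)>q\mu^2\ge B(1-\delta)$.

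*Upper bound.* We prove the bound for $L(\lambda,0)$, for any deterministic $\lambda$ with $\liminf\tau(\lambda)>1$ and $\tau(\lambda)\le1+\delta/2$. Use the notation of the proof of Lemma 13, where now $T=S$.

Put $U=S\cup F$ and $\Delta=(u-X^TXu/n)_U$. As $u$ is supported on $U$, Lemma 12(c) gives $\|\Delta\|=o_p(s)$. Since $b+\lambda z=\beta$, equation (12) becomes

$$\hat\beta_k^\lambda+\lambda\hat z_k=\beta_k+\xi_k+\Delta_k\qquad(k\in U).\tag{15}$$

For $k\in F$, this forces $|\xi_k'+\Delta_k|\ge3\eta\lambda$. As $z$ vanishes outside $S$, (9) gives $\|\xi'_{S^c}\|=o_p(s)$. Hence $|F|=o_p(q/\ell)$, and by Lemma 12,

$$\|P_{S\cup F}\varepsilon\|^2/n=(1+o_p(1))L^\star+o_p(\sigma^2q/n).\tag{16}$$

Call $k\in S$ strong if $\tau(|\beta_k|)>1+\delta$. For such $k$, monotonicity of $\tau$ and $v$ gives $\beta_k^2/\lambda^2\ge(1+\delta)/(1+\delta/2)$. Thus $\lambda\le(1-2a)|\beta_k|$ for some $a=a(\delta)>0$. If a strong $k$ is not selected, (15) shows that $|\Delta_k|\ge a|\beta_k|$ or $|\xi_k|\ge a|\beta_k|$. In both cases,

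$$\beta_k^2\le\frac{\Delta_k^2}{a^2}+\frac{\xi_k^4}{a^4\lambda^2}.$$

Each $\xi_k$ is an average of $n$ independent centred products of normal variables, so $E\xi_k^4\le Cv^4/n^2$. The sum over the unselected strong indices is therefore $o_p(s^2)+O_p(s^2/\ell)$, and

$$\|\beta_{S\setminus\mathcal M_\lambda}\|^2\le B(1+\delta)+o_p(s^2).\tag{17}$$

It remains to bound $s^2$. Let $m$ be the number of strong indices. If $m>0$, then (4), applied to the smallest strong coefficient, gives $1+\delta<n/(2\ell m)$. So $m\lambda^2\le v^2(1+\delta/2)/(1+\delta)$. Since $v^2\le\sigma^2+B(1+\delta)+m\lambda^2$, it follows that $v^2\le C\{\sigma^2+B(1+\delta)\}$. Hence $s^2\le C\{\sigma^2q/n+B(1+\delta)\}$.

Finally, $\sigma^2q/n=O_p(L^\star)$, because $nL^\star=(1+o_p(1))\|P_S\varepsilon\|^2$ and $\|P_S\varepsilon\|^2\sim\sigma^2\chi_q^2$. Inserting (16) and (17) into (14) completes the proof. □

### 6.4. Proof of Theorem 7

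Apply Lemma 17 with $\eta=\delta^3/2$ and with each $W_i$ the coordinate projection onto $S$. Given $\lambda$, take the index $i$ supplied by the lemma. Each $k\in S\cap\mathcal M_\lambda$ with $|z_k^{\lambda_i}|\le1-\delta$ has $|\hat z_k^\lambda-z_k^{\lambda_i}|\ge\delta$. There are thus at most $\delta q/2$ such indices, and at least $\delta q/2$ elements of $S$ are not selected. The bound on the loss follows from Assumption 3. □

### 6.5. Proof of Theorem 8

The projection formula and Lemma 10(b) hold for the infinite matrix, with the same proofs. In particular, $z^\lambda$ is a norm-continuous function of $1/\lambda\in[0,\infty)$, with value zero at $1/\lambda=0$. For $\lambda_0>0$, the set $\{z^\lambda:\lambda\ge\lambda_0\}$ is therefore relatively compact among square-summable sequences. So all $\mathcal E_\lambda$ with $\lambda\ge\lambda_0$ lie in one finite set. For large $p$, the finite and infinite population paths then agree on $[\lambda_0,\infty)$. Also $S\subseteq\mathcal A_\lambda$ for small $\lambda$, by Lemma 10(b), so $c_\star>0$.

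*Part (a) and the upper bound in (b).* Every fixed $\lambda>\theta$ has $\liminf\tau(\lambda)>1$. If $c<c_\star$, some such $\lambda$ has $S\subseteq\mathcal A_\lambda$, and Theorem 6 with a small $\delta$ gives (a). For any fixed $\lambda>\theta$, Lemma 13(a) shows that $\mathcal A_\lambda\subseteq\mathcal M_\lambda$ with high probability. Lemmas 12 and 13(c) then give $L(\lambda,0)\le D(\mathcal A_\lambda)+o_p(1)$.

*Lower bound in (b).* We may assume that the minimum on the left of (7) is positive. Each $z^\mu$ is square-summable, so $\sup_{k\notin\mathcal E_\mu}|z_k^\mu|<1$. By continuity and compactness, there is $\delta>0$ such that, for every $\lambda\ge\theta$, the set $\{k:|z_k^\lambda|>1-\delta\}$ lies in some $\mathcal E_\mu$ with $\mu\ge\theta$.

Fix $\eta>0$ and take the $\lambda_i$ of Lemma 17. They exceed $\theta$ for large $n$, as $\tau(\theta)\to1$. Let $\mathcal E^{(i)}$ be a set $\mathcal E_\mu$ associated with $\lambda_i$ as above. Put $D_i=D(\mathcal E^{(i)})$, let $\gamma_i\in\mathbb R^p$ attain this minimum, and put $y_i=\Sigma(\beta-\gamma_i)\in\mathbb R^p$. Then $y_i$ vanishes on $\mathcal E^{(i)}$, $\beta^Ty_i=D_i$ and $\|y_i\|^2\le\kappa D_i$.

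Apply Lemma 17 with $W_i={\rm diag}(y_i)/\|y_i\|$. On $\mathcal M_\lambda\setminus\mathcal E^{(i)}$, we have $|\hat z_k^\lambda-z_k^{\lambda_i}|\ge\delta$. With high probability, every $\lambda$ thus has an $i$ with

$$\|(y_i)_{\mathcal M_\lambda}\|^2\le\eta q\kappa D_i/\delta^2.$$

Only estimators with loss at most $\|\beta\|_\Sigma^2$ matter, and their norms are bounded. For these, the Cauchy–Schwarz inequality gives

$$\sqrt{L(\lambda,\phi)D_i}\ge(\beta-\hat\beta^{\lambda,\phi})^Ty_i\ge D_i-C\sqrt{\eta D_i},$$

with $C$ independent of $\eta$. As $\eta$ is arbitrary, the lower bound follows.

*Part (c).* Suppose that $\mathcal E_\lambda=\mathcal A_\lambda\cup\{k\}$ with $k\notin\mathcal A_\lambda$. For $\mu$ near $\lambda$, continuity gives $\mathcal A_\lambda\subseteq\mathcal A_\mu\subseteq\mathcal E_\lambda$. Let $f$ be the covariance of variable $k$ with the population least-squares residual on $\mathcal A_\lambda$. For the population Lasso restricted to $\mathcal A_\lambda$, the quantity $z_k^\mu$ in (3) equals $f/\mu$ plus a constant, for $\mu$ near $\lambda$.

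If $f=0$, then $D(\mathcal E_\lambda)=D(\mathcal A_\lambda)$. If $f\ne0$, the restricted solution violates $|z_k^\mu|\le1$ on one side of $\lambda$, and there $\mathcal A_\mu=\mathcal E_\lambda$. In all cases, $D(\mathcal E_\lambda)=D(\mathcal A_\mu)$ for $\mu=\lambda$ or for values $\mu$ arbitrarily close to $\lambda$. Both claims follow, since $D(A)=0$ exactly when $S\subseteq A$. □

### 6.6. Proof of Theorem 9

Condition (8) says that $2(1+\eta)\|\psi^\lambda\|^2\log p\le1$. By (10), it persists as $\lambda$ increases. Define $\lambda'$ and $\lambda''$ by $\tau(\lambda')=1+\eta/2$ and $\tau(\lambda'')=1+2\eta$. By Lemma 13(b) and $\ell\sim\log p$, with high probability (8) fails at $\lambda'$ and holds at $\lambda''$. Then $\hat\lambda\in(\lambda',(1+\eta)\lambda'']$. As $v_\lambda$ is non-decreasing, on this interval

$$1+\eta/2\le\tau(\lambda)\le(1+\eta)^2(1+2\eta)\le1+\delta/2.$$

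Moreover, $(\lambda''/\lambda')^2\le2(\sigma^2+\|\beta\|_\Sigma^2)/\sigma^2=O(1)$. The interval thus contains a bounded number of grid points, all deterministic. Theorem 6 and, for $\Sigma=I$, the upper bound of Section 6.3 apply to each of them. They therefore hold for all of them simultaneously, and in particular at $\hat\lambda$. □
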